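# On the Shape of the Prior Sensitivity of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li determined how the worst-case regret of Thompson Sampling depends on the prior mass $p$ of the true model, for two actions and two models, using hard problems tuned to $p$. We fix the problem and ask which functions of $p$ the regret can be. With two actions and any countable set of models, the regret obeys two constraints at every horizon: it is nonincreasing in $p$, and multiplying the prior odds of the truth by $\lambda>1$ divides it by at most $\lambda$. Up to scaling and uniform approximation, there are no other constraints. With three actions both fail, and the expected fraction of suboptimal plays can approximate *any* continuous function between $0$ and $1-p$. For example, the regret can be below $1$ at $p=0.50$ and of order $\sqrt T$ at $p=0.51$. We also show that three Bernoulli models suffice for a better prior to raise the regret from $O(1)$ to $\Omega(\sqrt T)$, and we give one fixed problem whose regret stays bounded as $T\to\infty$ exactly when $p<1/2$.

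## 1 Introduction

Thompson Sampling (TS) lets its user supply knowledge about a bandit problem through a prior. One expects that moving prior mass onto the true model will lower the regret, and that a small move will have a small effect. This paper shows that both expectations are correct for two actions and that both can fail for three. We begin with the setting and the question, and then review earlier work.

### 1.1 Thompson Sampling and Its Sensitivity Curve

There are $K$ actions and a countable set $\Theta$ of models. Under model $\theta$, action $i$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_i(\theta)$ and density $\ell_i(\theta)$ with respect to a common measure. The model *recommends* its best action $a(\theta)$, with ties broken by a fixed rule. In each of $T$ rounds, TS [15] draws a model from the posterior and plays the action it recommends.

Let $\theta^*$ be the true model, with $a(\theta^*)=1$ and gaps $\Delta_i=\mu_1(\theta^*)-\mu_i(\theta^*)$. A *problem* consists of $\Theta$, $\theta^*$ and a distribution $Q$ on $\Theta\setminus\{\theta^*\}$. For $p\in(0,1)$, run TS with the prior
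$$p\,\delta_{\theta^*}+(1-p)\,Q .$$
Raising $p$ moves mass to the truth and preserves the relative masses of the false models. Let $N_i$ be the number of plays of action $i$. The frequentist regret is
$$R_T(p)=\sum_i\Delta_i\,\mathbb E N_i ,$$
where, as everywhere below, rewards are generated by $\theta^*$. We call $p\mapsto R_T(p)$ the *sensitivity curve* of the problem. **Which functions are sensitivity curves?**

We write $w=p/(1-p)$ for the prior odds of the truth, and $u=1/w$.

### 1.2 Related Work

The closest work is by Liu and Li [8]. For two actions and two models with bounded likelihood ratios, they show that the worst-case regret has order $\sqrt{T/p}$ for small $p$ and $\sqrt{(1-p)T}$ for large $p$. Their hard problems change with $p$, so these rates describe the upper envelope of the curves. They also prove that each two-model curve is monotone [8, Lemma 5], by adapting an argument of Guha and Munagala [4]. Our two-action bound builds on that argument and on their martingale property of the posterior [8, Lemma 1].

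Other work concerns Bayes regret. It is at most $14\sqrt{KT}$ under every prior [2], and Zhu, Duchi and Van Roy [16] study its dependence on the spread of a Gaussian prior. For independent arms, Sellke and Valiant [12] show that TS makes at most twice the Bayes-optimal expected number of mistakes. The cost of a misspecified prior has been bounded through density ratios [9] and total variation [14]. Certain priors are also known to give poor frequentist regret [5, 6].

Our three-action examples exploit the known fact that TS does not play an action merely because it is informative [7, 10]. Sellke [11] gives a three-action example in which a different property of TS, incentive compatibility, is lost as data arrive. We know of no earlier description of the possible sensitivity curves, and of no earlier example of a non-monotone one.

## 2 Main Results

The first theorem holds for every two-action problem, with no smoothness assumption.

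**Theorem 1.** *Let $K=2$. For every problem, every $T$, and all $0<p<p'<1$,*
$$R_T(p')\;\le\;R_T(p)\;\le\;\frac{p'/(1-p')}{p/(1-p)}\;R_T(p').$$

These inequalities are the only restrictions on the shape of a two-action curve. Below, $J\subset(0,1)$ is any compact interval.

**Theorem 2.** *Let $f:J\to[0,\infty)$ be nonincreasing, with $\frac{p}{1-p}f(p)$ nondecreasing. Let $\kappa\in(0,\frac12)$ and $\varepsilon>0$. For all large $T$ there is a two-action problem with finitely many models such that $|T^{-\kappa}R_T(p)-f(p)|\le\varepsilon$ for all $p\in J$.*

Now let $K=3$ and $\Delta_2=\Delta_3=\Delta$. Then $R_T(p)/(\Delta T)$ is the expected fraction of suboptimal plays, which is at most $1-p$ by Lemma 1 below. Every continuous function that respects this bound can be approximated.

**Theorem 3.** *Let $g:J\to\mathbb R$ be continuous with $0\le g(p)\le1-p$, and let $\varepsilon\in(0,1)$. For all large $T$ there is a three-action problem with finitely many models and $\Delta_2=\Delta_3=\Delta=\varepsilon/(100\sqrt T)$ such that*
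$$\left|\frac{R_T(p)}{\Delta T}-g(p)\right|\le\varepsilon\qquad\text{for all }p\in J .$$
*Moreover, $R_T(p)\le\varepsilon$ wherever $g(p)=0$.*

**Corollary 1.** *Let $J_0,J_1\subset(0,1)$ be disjoint nonempty compact sets. There is $c>0$ such that, for all large $T$, some three-action problem has $R_T\le1$ on $J_0$ and $R_T\ge c\sqrt T$ on $J_1$.*

To see this, take $g=0$ on $J_0$, $g=1-p$ on $J_1$, and $\varepsilon=(1-\max J_1)/2$. This gives $c=\varepsilon^2/100$. The order $\sqrt T$ is the largest possible for fixed $p$, since $pR_T(p)$ is at most the Bayes regret, which is at most $14\sqrt{3T}$ [2].

The problems in Theorems 2 and 3 use many models and unbounded likelihood ratios. A better prior can hurt without either feature.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for every $T\ge2$, some problem with three actions and three Bernoulli models, all with means in $[\frac14,\frac34]$, satisfies*
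$$R_T(\tfrac12)\ge c\sqrt T\qquad\text{and}\qquad R_T(p)\le C\Big(1+p\log(1/p)\sqrt T\Big)\quad\text{for all }p\le\tfrac12 .$$

In particular $R_T(1/T)=O(1)$. This example is minimal: with two models at most two actions are ever played, so Theorem 1 applies.

The effect also occurs on a problem that does not depend on the horizon.

**Theorem 5.** *There is a three-action problem with $\Delta_2=\Delta_3=\frac12$ such that, for each fixed $p$ and as $T\to\infty$,*
$$R_T(p)\asymp\begin{cases}1,&p<1/2,\\ \log\log T,&p=1/2,\\ (\log T)^{2-1/p},&p>1/2.\end{cases}$$

**Remark 1.** Theorems 4 and 5 share a mechanism. One false model recommends action 3 and is expensive to refute, except by playing action 2. TS plays action 2 only because other false models recommend it, and those are refuted by playing action 1. A better prior makes TS play action 1 sooner, so the useful false models may be discarded before action 2 is tried.

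### 2.1 Comparison to Previous Results

The left inequality of Theorem 1 extends [8, Lemma 5] to any number of models. To our knowledge, the right inequality is new even for two models. It compares the actual regrets on one problem, so it remains informative when they are far below the worst case.

Simchowitz et al. [14] bound the change in Bayes regret caused by a wrong prior by $2T^2$ times the total variation error. Their bound covers all perturbations and any number of actions. Theorem 1 covers only a change in the mass of the truth, but it is multiplicative and free of the horizon. The density-ratio bound of [9] is also multiplicative. However, it keeps the algorithm fixed and changes the law of the environment, whereas here the algorithm changes.

Bayes-optimal strategies have monotone curves for every $K$, by a standard exchange argument. Let $(r,s)$ and $(r',s')$ be the regrets under $\theta^*$ and under $Q$ of optimal strategies for odds $w<w'$. Adding $wr+s\le wr'+s'$ to $w'r'+s'\le w'r+s$ gives $r'\le r$. The non-monotonicity in Theorems 3–5 therefore comes from the way TS selects actions.

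## 3 Preliminaries

Give the true model the constant *weight* $w$. Give a false model $\theta$ the weight $x(\theta)$, equal to $Q(\theta)$ times the likelihood ratio of $\theta$ to $\theta^*$ on the rewards seen so far. The posterior is proportional to the weights. The first lemma is a form of [8, Lemmas 1 and 4(d)].

**Lemma 1.** *Whichever action is played, the conditional expectation of a model's new weight is at most its current weight. Consequently $R_T(p)\le(1-p)\,T\max_i\Delta_i$.*

*Proof.* Playing $i$ multiplies $x(\theta)$ by a factor with mean $\int_{\ell_i(\theta^*)>0}\ell_i(\theta)\le1$. Hence the total weight $Z$ satisfies $\mathbb EZ\le w+1$ in every round. By Jensen's inequality, $\theta^*$ is drawn with probability $\mathbb E[w/Z]\ge p$. ∎

**The race.** Our constructions use the classical embedding of an urn scheme in continuous time [1]. Draw in advance an i.i.d. *stack* of rewards for each action, and let the $n$-th play of that action read the $n$-th entry. The weights are then functions of the current play counts $n_1,\dots,n_K$. Give each model an exponential clock whose rate is its current weight. When the clock of $\theta$ *rings*, play $a(\theta)$ and update the weights. The first $T$ rings have the law of $T$ rounds of TS.

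The true model rings as a Poisson process of rate $w$, and this is the only place where $p$ enters. If we partition the models into finitely many groups, each recommending a single action, then the ring count of a group is a unit-rate Poisson process evaluated at the time integral of the group's weight [3, Chapter 6]. These Poisson processes are independent of each other and of the stacks.

We also need the fact that a small gap is hard to detect.

**Lemma 2.** *Let $\Lambda(n)$ be the likelihood ratio of $\mathrm{Bern}(\frac12+d)$ to $\mathrm{Bern}(\frac12-d)$ on $n$ draws from the latter. If $0<d\le\varepsilon/(50\sqrt T)$ with $\varepsilon\le1$, then $\mathbb E\max_{n\le T}|\Lambda(n)-1|\le\varepsilon/4$.*

*Proof.* Each factor has mean $1$ and variance $16d^2/(1-4d^2)\le17d^2$. Thus $\mathbb E(\Lambda(T)-1)^2\le e^{17d^2T}-1\le\varepsilon^2/100$. Apply Doob's $L^2$ inequality. ∎

## 4 Upper Bounds on Sensitivity

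In this section $K=2$. Let $x$ be any nonnegative summable vector of weights for the false models, and let $W_i(x)$ be the total weight of the false models recommending $i$. Put $Z=w+W_1+W_2$, so that TS plays action 2 with probability $q=W_2/Z$.

For a function $\phi$ of $x$, let $P_i\phi(x)$ be its expected value after one play of action $i$. These operators preserve order and do not depend on $w$. Likelihood ratios multiply, so $P_1P_2=P_2P_1$. Lemma 1 gives $P_iW_j\le W_j$.

Let $V_t(x)$ be the expected number of plays of action 2 in $t$ rounds started from $x$, so that $R_T(p)=\Delta_2V_T(Q)$. Define
$$D_t=1+P_2V_t-P_1V_t .$$
This is the number of extra mistakes caused by forcing action 2 instead of action 1 for one round, and then running TS for $t$ rounds. The key fact is that it never exceeds the inverse posterior mass of the truth.

**Proposition 1.** *For all $t\ge0$, we have $0\le D_t\le Z/w$.*

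*Proof.* Conditioning on the first action gives $V_{t+1}=(1-q)P_1V_t+q(1+P_2V_t)$. We write this in two ways:
$$V_{t+1}=P_1V_t+qD_t=1+P_2V_t-(1-q)D_t. \tag{1}$$
Use the first form in $P_2V_{t+1}$ and the second in $P_1V_{t+1}$. The terms $P_2P_1V_t$ and $P_1P_2V_t$ cancel, leaving
$$D_{t+1}=P_2(qD_t)+P_1\big((1-q)D_t\big).$$
We have $D_0=1\le Z/w$. If $0\le D_t\le Z/w$, then
$$0\le D_{t+1}\le\frac{P_2W_2+P_1(w+W_1)}{w}\le\frac Zw .\qquad∎$$

*Proof (of Theorem 1).* Use primes for quantities with odds $w'>w$, and put $\lambda=w'/w$. Let $P'\phi=(1-q')P_1\phi+q'P_2\phi$. Then $V'_{t+1}=q'+P'V'_t$, while (1) gives
$$V_{t+1}=q'+P'V_t+(q-q')D_t .$$
Since $q-q'=q'(w'-w)/Z$, Proposition 1 places the last term in $[0,(\lambda-1)q']$. Hence
$$q'+P'V_t\;\le\;V_{t+1}\;\le\;\lambda q'+P'V_t .$$
Starting from $V_0=V_0'=0$, induction gives $V'_t\le V_t\le\lambda V'_t$. ∎

## 5 Lower Bounds on Sensitivity

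We prove Theorems 2 and 3 here, and Theorems 4 and 5 in the appendix. The building block is a group of false models whose total weight stays almost constant until a play count passes a chosen limit, and then drops to zero.

Fix finitely many *clusters* $c$. Each has an action $a(c)\ne1$, a mass $\gamma_c>0$, and limits $b_{c,i}\in(0,\infty]$, with $\sum_c\gamma_c=1$. Fix $\beta\in(0,1)$ and put $M=T^\beta$. Cluster $c$ is *alive* while $n_i\le b_{c,i}M$ for every $i$.

In this section race time is measured in units of $M$, and $\tau_c$ denotes the time at which $c$ dies. Let $U=[u_0,u_1]$ be the range of $u$ for $p\in J$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $T\to\infty$ and have deterministic bounds that are uniform in $u$ and in time.

**Lemma 3.** *Fix $t_0>0$. For large $T$ and any $\Delta_2,\dots,\Delta_K\in(0,T^{-1/2}]$, there is a problem with these gaps and finitely many models, whose false models are partitioned into the clusters, with those in $c$ recommending $a(c)$. For each $u\in U$, the following hold on an event $\mathcal E$ of probability $1-O(T^{-2})$.*

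**(a)** *Throughout the $T$ rounds, cluster $c$ has total weight $\gamma_c\Lambda_{a(c)}(n_{a(c)})$ while alive, and $0$ afterwards. Here $\Lambda_i$ is the process of Lemma 2 with $d=2\Delta_i$.*

**(b)** *By each time $t\le t_0$, the true model has rung $M(t/u+o(1))$ times, and cluster $c$ has rung $M(\gamma_c\min(t,\tau_c)+o(1))$ times. In particular, only $O(M)$ rounds are played by time $t_0$.*

*Proof.* We use random polynomials, as in Shamir's secret sharing [13]. Take a finite field $\mathbb F$ with $|\mathbb F|\ge T^4$ and an injection $e:\mathbb F^2\to[0,1]$. A reward has the form
$$\frac{\xi}{2}+\frac{\min_{i\ge2}\Delta_i}{2}\,e(s,z),$$
so it reveals both a *bit* $\xi\in\{0,1\}$ and a *tag* $(s,z)\in\mathbb F^2$. The bit and the tag are independent under every model. Under $\theta^*$, action $i$ has $\xi\sim\mathrm{Bern}(\frac12-2\Delta_i)$ and a uniform tag. This gives the required gaps.

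A model in cluster $c$ differs from $\theta^*$ in two ways.

- The bit of action $a(c)$ has law $\mathrm{Bern}(\frac12+2\Delta_{a(c)})$. This makes $a(c)$ the best action, whatever the tag distributions are.
- For each $i$ with $b_{c,i}<\infty$, the model has a polynomial $\psi_i$ of degree less than $m=\lfloor b_{c,i}M\rfloor$. The tag of action $i$ is $(s,\psi_i(s))$ with $s$ uniform.

The distribution $Q$ spreads the mass $\gamma_c$ uniformly over all choices of the polynomials.

The likelihood ratio of $n$ tags of action $i$, averaged over $\psi_i$, is $|\mathbb F|^n$ times the fraction of polynomials passing through them. Suppose the first coordinates of the tags are distinct. For $n\le m$ the average is exactly $1$. For $n>m$ it is $0$, unless tag $m+1$ lies on the polynomial through the first $m$ tags, which has probability $1/|\mathbb F|$. A repeated first coordinate among $T$ tags has probability at most $T^2/|\mathbb F|$. The polynomials of different actions are chosen independently, and the bits contribute the common factor $\Lambda_{a(c)}$. This proves (a).

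For (b), put $C_0=t_0(1/u_0+2)$. By Chernoff bounds, the following two statements hold with probability $1-O(T^{-2})$.

- Each unit-rate Poisson process $\Pi$ driving the race satisfies $|\Pi(y)-y|\le M^{2/3}$ for all $y\le C_0M$.
- For each $i\ge2$, we have $|\log\Lambda_i(n)|\le(M/T)^{1/4}$ for all $n\le2C_0M$. Here we use that the increments of $\log\Lambda_i$ have size $O(T^{-1/2})$ and mean $O(1/T)$.

While at most $2C_0M$ rounds have been played, each living cluster therefore has weight $\gamma_c+o(1)$, and the total weight is at most $1/u_0+2$. Up to time $t_0$, these rates produce at most $C_0M+o(M)$ rings. So round $2C_0M$ is not reached by then, and (b) follows by integrating the rates. ∎

Only the true model recommends action 1. Thus, on $\mathcal E$, a limit $b$ on $n_1$ is passed at time $bu+o(1)$.

*Proof (of Theorem 2).* Let $\eta=\varepsilon/4$ and $F(u)=f(p)+\eta$. Then $F$ is positive and nondecreasing, and $F(u)/u$ is nonincreasing. In particular $F$ is continuous.

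Take a grid $u_1=v_1>\dots>v_m=u_0$, and put $y_j=F(v_j)$ and $s_j=y_j/v_j$. The $y_j$ are nonincreasing and the $s_j$ are nondecreasing. The function
$$G(u)=\max_j\min(y_j,s_ju)$$
is nondecreasing, is at most $F$, and equals $F$ on the grid. So $|F-G|\le\eta$ if the grid is fine enough. Indices with $s_j=s_{j-1}$ can be deleted without changing $G$. We may therefore assume $d_j=s_j-s_{j-1}>0$, where $s_0=0$.

Choose $\lambda>1$ with $s_mu_1/\lambda\le\eta$. Give cluster $j$ action 2, limits $b_{j,1}=r\lambda^j$ and $b_{j,2}=y_j$, and mass $d_j/(r\lambda^j)$, where $r$ makes the masses sum to one. Apply Lemma 3 with $\beta=\frac12+\kappa$, $\Delta_2=T^{-1/2}$ and $t_0=r\lambda^mu_1+1$. On $\mathcal E$ we have $\tau_j\le r\lambda^ju+o(1)$, so every play of action 2 occurs before time $t_0$.

For a lower bound, fix $j$ and suppose $N_2\le y_jM$. Then no cluster $i\le j$ passes its limit on $n_2$, so each of them rings $M(d_iu+o(1))$ times. This gives $N_2/M\ge s_ju-o(1)$. Since $j$ was arbitrary, $N_2/M\ge G(u)-o(1)$.

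For an upper bound, let $j$ be the last cluster to ring. It was alive just before that ring, so $N_2\le y_jM+1$, and the ring occurred by time $r\lambda^ju+o(1)$. Hence also
$$\frac{N_2}{M}\le\sum_{i\le j}d_iu+\sum_{i>j}d_iu\lambda^{j-i}+o(1)\le s_ju+\eta+o(1).$$
Thus $N_2/M\le G(u)+\eta+o(1)$.

Finally, $T^{-\kappa}R_T=\mathbb EN_2/M$, and the complement of $\mathcal E$ contributes $o(1)$. The total error is at most $3\eta+o(1)$. ∎

With a third action, $n_1$ and $n_3$ serve as two timers whose relative speed depends on $p$. We use them to make the number of plays of action 2 a prescribed function of $p$. That number then decides how much false weight survives.

*Proof (of Theorem 3).* The proof has three steps.

**Step One: the clusters.** Choose an integer $L\ge3$ such that $\eta=1/L$ satisfies $5\eta u_1\le\varepsilon/4$. Put $\rho=\eta/(1-2\eta)\le1$ and $B=4/u_0$. Define $y(u)$ by
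$$\frac{uy(u)}{1+uy(u)}=g(p).$$
Since $g(p)\le1-p=u/(1+u)$, the function $y$ is continuous with values in $[0,1]$. Take a continuous piecewise linear $h:U\to[0,1]$ with $|h-y|\le\eta/2$. There are finitely many $v_k\in U$ and $\alpha_k\ne0$ such that
$$-h(u)-Bu=\text{const}+\sum_k\alpha_k(v_k-u)_+\qquad\text{on }U.$$
Since $\min(u,v)=v-(v-u)_+$, there is a constant $C$ with
$$\sum_{\alpha_k>0}\frac{\alpha_k}{\rho}\big(v_k+\rho(v_k-u)_+\big)+\sum_{\alpha_k<0}|\alpha_k|\min(u,v_k)=C-h(u)-Bu. \tag{2}$$
The left side is nonnegative, so $C\ge4$.

We use the following clusters, where unlisted limits are infinite. The constant $\sigma>0$ is chosen so that the last three rows have total mass $\eta$.

| Cluster | Action | Mass | Limits |
|---|---|---|---|
| target $j$, for $1\le j\le L$ | 3 | $(1-2\eta)/L$ | $b_2=\sigma(C-j/L)$ |
| pacer | 3 | $\eta$ | $b_1=1$ |
| probe $k$, if $\alpha_k>0$ | 2 | $\sigma\alpha_k/\rho$ | $b_3=(1-\eta)v_k$ |
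| probe $k$, if $\alpha_k<0$ | 2 | $-\sigma\alpha_k$ | $b_1=1,\ b_3=(1-\eta)v_k$ |
| slow cluster | 2 | $\sigma/(3u_1)$ | $b_1=3Bu_1$ |

Apply Lemma 3 with $\beta=\frac14$, $\Delta_2=\Delta_3=\Delta$ and $t_0=3Bu_1^2+1$.

**Step Two: the race up to time $t_0$.** We work on $\mathcal E$. Let $\tau$ be the first time a target dies. The pacer dies at time $u+o(1)$. So for $t\le\min(\tau,3u_1)$,
$$n_3/M=(1-\eta)t-\eta(t-u)_++o(1).$$
The main term has slope at least $1-2\eta>0$, and it reaches $(1-\eta)v$ at time $v+\rho(v-u)_+$. Hence, unless a target dies first, probe $k$ dies within $o(1)$ of time
$$v_k+\rho(v_k-u)_+\quad\text{if }\alpha_k>0,\qquad\qquad\min(u,v_k)\quad\text{if }\alpha_k<0. \tag{3}$$
These times are at most $2u_1$.

By (2) and (3), the probes contribute at most $\sigma(C-h(u)-Bu)+o(1)$ to $n_2/M$ by time $\min(\tau,3u_1)$. The slow cluster contributes at most $\sigma+o(1)$. Since $Bu\ge4$, the sum is at most $\sigma(C-3)+o(1)$, which is below every target's limit. Therefore $\tau>3u_1$, and the probes do die at the times (3).

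The slow cluster dies at time $3Bu_1u+o(1)$, having contributed $\sigma Bu+o(1)$ in total. At time $t_0$, therefore, only targets can be alive, and
$$n_2/M=\sigma\big(C-h(u)\big)+o(1).$$
Action 2 is never played again. Target $j$ survives if $j/L\le h(u)-o(1)$, and it is dead if $j/L\ge h(u)+o(1)$. The surviving fraction of targets is thus within $2\eta$ of $h(u)$. Their total mass $Y$ satisfies
$$|Y-y(u)|\le2\eta+2\eta+\eta/2\le5\eta .$$
If $g(p)=0$, then $h(u)\le1/(2L)$, and so $Y=0$.

**Step Three: the remaining rounds.** Let $\pi_t$ be the probability that TS gives to action 3 in round $t$, so that $\mathbb EN_3=\mathbb E\sum_t\pi_t$. On $\mathcal E$, in all but $O(M)$ rounds,
$$\pi_t=\frac{uY\Lambda_3(n_3)}{1+uY\Lambda_3(n_3)},\qquad\text{and hence}\qquad|\pi_t-g(p)|\le|\Lambda_3(n_3)-1|+5\eta u_1 .$$
Lemma 2 with $d=2\Delta$ now gives $|\mathbb EN_3/T-g(p)|\le\varepsilon/2+o(1)$. Also $\mathbb EN_2=O(M)=o(T)$, which proves the first claim.

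If $g(p)=0$, then $N_2+N_3=O(M)$ on $\mathcal E$. Hence $R_T(p)=O(\Delta M)=O(T^{-1/4})$. ∎

## 6 Conclusions

We have described the shapes that the regret of Thompson Sampling can take as a function of the prior mass of the truth. With two actions, a better prior never hurts, and the relative change in regret is bounded by the relative change in odds. With three actions, the fraction of mistakes can follow any continuous curve below $1-p$. The same holds for more actions, since one can add actions that always pay zero.

Two questions remain open. Our three-action examples use priors under which one action reveals information about another, and they say nothing about improving a prior within the class of product priors. Also, Theorem 4 shows that Bernoulli rewards allow non-monotone curves, but we do not know whether they allow arbitrary ones.

## Appendix A: Proof of Theorem 4

Let $\Delta=1/(50\sqrt T)$ and $\delta=\Delta/T$. Take the following Bernoulli means, with $Q$ uniform on $\{\theta_2,\theta_3\}$.

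| Model | Action 1 | Action 2 | Action 3 |
|---|---|---|---|
| $\theta^*$ | $1/2$ | $1/2-\delta$ | $1/2-\Delta$ |
| $\theta_2$ | $1/4$ | $1/2-\delta$ | $1/2-\Delta$ |
| $\theta_3$ | $1/2$ | $1/4$ | $1/2+\Delta$ |

Model $\theta_i$ recommends action $i$. The three weights are $w$, $A(n_1)/2$ and $B(n_2)\Lambda(n_3)/2$, where $A,B,\Lambda$ are the independent likelihood-ratio martingales of the three stacks.

Since $\delta\le0.01$, direct computation gives $\mathbb E\sqrt{A(k)}\le0.97^k$ and $\mathbb E\sqrt{B(k)}\le0.97^k$. A nonnegative martingale started at $1$ ever exceeds $y$ with probability at most $1/y$. Hence $B_k^*=\sup_{j\ge k}B(j)$ satisfies $\mathbb E\sqrt{B_k^*}\le2(0.97)^k$. By Lemma 2, $\Lambda^*=\max_{n\le T}\Lambda(n)$ has mean at most $5/4$.

**Step One: the upper bound.** Action 2 costs at most $\delta T\le1$ in total, so we only count plays of action 3.

Condition on the stacks, and consider the rounds with $n_1=0$ and $n_2=k$. Each such round ends this stretch with probability at least $1/(1+B(k)\Lambda^*)$. The expected number of plays of action 3 in the stretch is therefore at most
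$$\min\big(T,B(k)\Lambda^*\big)\le\sqrt{TB(k)\Lambda^*}.$$
Taking expectations and summing over $k$ gives $O(\sqrt T)$ plays.

Let $H$ be the number of rings of $\theta_2$ before the first ring of $\theta^*$. Until that ring their rates are $\frac12$ and $w$, so $H$ is independent of the stacks and $\mathbb P(H=k)\le2w$. In every later round, action 3 has probability at most $\min(1,B_H^*\Lambda^*/(2w))$. Using $\min(1,y)\le\sqrt y$, the mean of this bound is at most
$$2w\sum_{k\ge0}\min\Big(1,\frac{2(0.97)^k}{\sqrt w}\Big)=O\big(p\log(1/p)\big)\qquad\text{for }p\le\tfrac12 .$$
Thus $\mathbb EN_3=O(\sqrt T+Tp\log(1/p))$. Multiplying by $\Delta$ proves the upper bound.

**Step Two: the lower bound.** Let $w=1$. The sum $\sum_nA(n)$ is almost surely finite, because $\sum_n\sqrt{A(n)}$ has finite mean, and its law does not depend on $T$. Choose an absolute constant $C_1$ with $\mathbb P(\sum_nA(n)\le C_1)\ge\frac12$. Independently, Lemma 2 gives $\min_{n\le T}\Lambda(n)\ge\frac12$ with probability at least $\frac12$. Condition on stacks with both properties.

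Let $E_0,E_1,\dots$ be the waiting times between rings of $\theta^*$. Given these, $\theta_2$ never rings with probability $\exp(-\sum_nA(n)E_n/2)$. This event therefore has probability
$$\prod_n\big(1+A(n)/2\big)^{-1}\ge e^{-C_1/2}.$$
Conditionally on it, the $E_n$ are independent exponentials with rates $1+A(n)/2\le1+C_1/2$. The Poisson process driving $\theta_3$ is unaffected by the conditioning, and $\theta_3$ rings at rate $\Lambda(n_3)/2\ge\frac14$. Each round then plays action 3 with probability at least $1/(5+2C_1)$. Hence
$$R_T(\tfrac12)\ge\frac{e^{-C_1/2}}{4(5+2C_1)}\,\Delta T .\qquad∎$$

## Appendix B: Proof of Theorem 5

Take the following models, where a number denotes a deterministic reward and $j\ge1$. The masses sum to one because $\sum_j2^{-j}/j=\log2$.

| Model | $Q$ | Action 1 | Action 2 | Action 3 |
|---|---|---|---|---|
| $\theta^*$ | | $1/2$ | $0$ | $0$ |
| $\theta_0$ | $\gamma=1-\log2$ | $1/2$ | $1/2$ | $\mathrm{Bern}(2/3)$ |
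| $\theta_j$ | $2^{-j}/j$ | $\frac12\mathrm{Bern}(1-2^{-j})$ | $1$ | $0$ |

Model $\theta_0$ recommends action 3, and each $\theta_j$ recommends action 2. The first play of action 2 refutes every false model, so $N_2\le1$. Let $\zeta$ be the race time of that play. Before $\zeta$, model $\theta_0$ has weight $\gamma3^{-n_3}$, and the $\theta_j$ have total weight
$$A(n_1)=\sum_{j\ge1}\frac{2^{-j}}{j}(1-2^{-j})^{n_1}.$$
Constants below may depend on $p$.

**Step One: the tail of $\zeta$.** For $n\ge3$,
$$\sum_{k<n}A(k)=\sum_{j\ge1}\frac{1-(1-2^{-j})^n}{j}=\log\log n+O(1).$$
Indeed, $(1-2^{-j})^n\le2^j/n$ for $2^j\le n$, and $1-(1-2^{-j})^n\le n2^{-j}$ for $2^j>n$. So the sum is within $O(1)$ of $\sum_{j\le\log_2n}1/j$. Since $A$ is decreasing, $A(n)=O((\log\log n)/n)$, and hence $\sum_kA(k)^2<\infty$.

Let $S_n$ be the time of the $n$-th ring of $\theta^*$. Then
$$\mathbb P(\zeta>S_n)=\prod_{k<n}\big(1+uA(k)\big)^{-1}\asymp(\log n)^{-u}.$$
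By Chebyshev's inequality, $S_{\lfloor wt/2\rfloor}\le t\le S_{\lceil2wt\rceil}$ with probability $1-O(1/t)$. It follows that $\mathbb P(\zeta>t)\asymp(\log t)^{-u}$ for $t\ge2$.

**Step Two: the plays of action 3.** Let $\sigma_k$ be the time at which $\theta_0$ would ring for the $k$-th time if it were never refuted. It is a sum of independent exponentials with means $3^i/\gamma$ for $0\le i<k$. It is independent of $\zeta$ and of the Poisson process $n_1(\cdot)$. We have
$$\mathbb EN_3=\sum_{k\ge1}\mathbb P\big(\sigma_k<\zeta,\ n_1(\sigma_k)+k\le T\big). \tag{4}$$
Markov's inequality gives $\mathbb P(\sigma_k>4^k)=O((3/4)^k)$. Considering the last summand of $\sigma_k$ gives $\mathbb P(\sigma_k<2^k)=O((2/3)^k)$. By Step One, therefore, $\mathbb P(\sigma_k<\zeta)\asymp k^{-u}$.

The number of rings of $\theta^*$ between $\sigma_{k-1}$ and $\sigma_k$ is geometric, with success probability at most $u3^{1-k}$. So term $k$ of (4) is at most $(T+1)u3^{1-k}$, and the terms with $k>\log T$ sum to $O(1)$.

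In the other direction, Markov's inequality gives $\mathbb P(n_1(\sigma_k)+k>T)=O(3^k/T)$. These probabilities sum to $o(1)$ over $k\le\frac12\log T$. Combining the two estimates,
$$R_T(p)=\tfrac12\,\mathbb E(N_2+N_3)\asymp\sum_{1\le k\le\log T}k^{-u}.$$
Since $u=1/p-1$, the three cases of the theorem follow. ∎
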